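# Lower Bounds for the Separation of Odd-Clique-Cycle Constraints under a Series-Parallel Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Odd-clique-cycle* (OCC) constraints are valid inequalities for the *clique problem with multiple-choice constraints* (CPMC). Under a series-parallel dependency graph, Bärmann et al. separate the *embedded* ones in time polynomial in the number of vertices and the number of maximal cliques spanned by two subsets of the partition. They ask whether general OCC constraints can be separated in polynomial time. We show that this is impossible unless P = NP, even if one passes to a larger class with bounded coefficients. For every fixed $K$, it is NP-hard to distinguish points that violate an OCC constraint from points that satisfy all valid inequalities with coefficients in $\{0,\dots,K\}$. This holds for series-parallel dependency graphs, a bounded number of such maximal cliques, and points satisfying all clique and embedded OCC constraints.

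For $k$ subsets of size at most $d$ and points satisfying the clique constraints, we separate general OCC constraints in $2^{\mathcal O(d)}k$ steps under a series-parallel dependency graph and in $2^{\mathcal O(d\log d)}k$ steps for any fixed treewidth. Under the Exponential Time Hypothesis, both exponents are of optimal order, the second already for treewidth three.

**Keywords:** Clique Problem, Multiple-Choice Constraints, Separation Problem, Series-Parallel Graphs, Stable Set Polytope

**Mathematics Subject Classification (MSC2020):** 90C27, 90C57, 90C60, 68Q17, 05C69

# 1 Introduction

An instance $(G,\mathcal V)$ of the *clique problem with multiple-choice constraints* (CPMC) consists of a graph $G$ and a partition $\mathcal V=\{V_1,\dots,V_k\}$ of its vertices into stable sets. A solution is a clique meeting every subset. We work in the *conflict graph* $\overline G$, where the subsets are cliques and the solutions are stable sets. Let $\overline G_{ij}$ be its subgraph induced by $V_i\cup V_j$. The *dependency graph* $\mathcal G$ has vertex set $\mathcal V$, with $V_i$ and $V_j$ adjacent whenever $\overline G$ has an edge between them.

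If $\mathcal G$ is a forest, clique constraints suffice to describe the convex hull of the solutions [2]. For series-parallel $\mathcal G$, Bärmann, Gemander, Merkert, Wiertz and Zaragoza Martínez [3] give a polynomial-time algorithm and a compact extended formulation. They also introduce the *odd-clique-cycle* (OCC) constraints

$$\sum_{v\in C_1\cup\dots\cup C_\ell}x_v\le\frac{\ell-1}{2}.\tag{1}$$

Here $\ell\ge3$ is odd, the *members* $C_n$ are non-empty and pairwise disjoint, and each union $C_n\cup C_{n+1}$ is a clique of $\overline G$, with indices taken modulo $\ell$. The constraint is *embedded* if every member is contained in some subset $V_i$.

By Theorem 6.13 of [3], embedded OCC constraints under a series-parallel dependency graph can be separated in time polynomial in $|V(G)|$ and the number of maximal cliques in the graphs $\overline G_{ij}$. That article ends with the question of whether general OCC constraints admit polynomial-time separation.

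**Contribution** We answer this question in the negative, assuming P ≠ NP. A hard class of inequalities can sometimes be handled by separating a larger class. Our main result, Theorem 4.2, excludes this for all classes with bounded integer coefficients. It applies to instances whose dependency graph is a path plus one vertex and in which each $\overline G_{ij}$ has a bounded number of maximal cliques. The bound on the coefficients cannot be dropped, because the extended formulation of [3] separates the class of *all* valid inequalities in polynomial time.

We then determine how the complexity depends on the maximum subset size $d$. Table 1 summarizes the results. The lower bounds on running times assume the Exponential Time Hypothesis (ETH).

| Dependency graph | Upper bound | Lower bound |
|---|---|---|
| series-parallel | $2^{\mathcal O(d)}k$ (Theorem 7.3) | no $2^{o(d)}\lvert V(G)\rvert^{\mathcal O(1)}$ (Theorem 4.3) |
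| fixed treewidth $\ge3$ | $2^{\mathcal O(d\log d)}k$ (Theorem 7.3) | no $2^{o(d\log d)}\lvert V(G)\rvert^{\mathcal O(1)}$ (Theorem 6.3) |
| planar | – | NP-hard for $d=2$ (Theorem 6.4) |

Table 1: Separation of general OCC constraints for points satisfying the clique constraints

Without any complexity assumption, we show that the relaxation given by the clique and OCC constraints can require extended formulations of size $2^{\Omega(\sqrt{|V(G)|})}$ in the series-parallel case. We also prove that, unless P = NP, the number of maximal cliques cannot be removed from the running time in [3], and that this running time is unattainable for the exact separation of odd-clique-hole constraints, contrary to an expectation stated there.

**Related Literature** Odd-cycle constraints can be separated in polynomial time [12] and have a compact extended formulation [20]. Separation is NP-hard for clique constraints in general graphs [12], for rank inequalities with a fixed right-hand side [6], for $\{0,\frac12\}$-cuts [5] and, by a recent preprint, for comb inequalities [9]. These results do not cover our setting, in which the stable set problem itself is easy and the clique constraints already hold.

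Section 3 combines the set system of Lund and Yannakakis [17] with recursive composition, a technique used for example by Halperin and Krauthgamer [13]. The resulting gap is a counterpart for directed cuts of the inapproximability of the maximum labelled path problem [7]. The lower bound for treewidth three uses the framework of Lokshtanov, Marx and Saurabh [16], including their idea of carrying a permutation along many parallel paths. The bound on extended formulations uses the matrix of Fiorini et al. [10].

**Structure of the Paper** Section 2 collects notation and two lemmas. Section 3 proves a gap result for directed cuts, which Section 4 turns into our main theorem. Section 5 treats two fixed dependency graphs, and Section 6 treats treewidth three and planarity. The algorithms follow in Section 7 and the conclusions in Section 8.

# 2 Notation and Preliminaries on Clique Cycles

We write $[n]=\{1,\dots,n\}$ and call $x(S)=\sum_{v\in S}x_v$ the *weight* of $S$. The CPMC polytope $P$ is the convex hull of the incidence vectors of the solutions. Its clique relaxation is

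$$Q=\{x\ge0:\ x(V_i)=1\text{ for all }i,\ \ x(C)\le1\text{ for all cliques }C\text{ of }\overline G\}.$$

*OCC separation* is the problem of deciding, for an instance and a rational point $x\in Q$, whether $x$ violates an OCC constraint.

An inequality $a^\top x\le\beta$ is *$K$-bounded* if all entries of $a$ lie in $\{0,\dots,K\}$. The right-hand side is arbitrary. An inequality with integer coefficients in $[-K,K]$ becomes $2K$-bounded after adding multiples of the equations $x(V_i)=1$.

A pair of consecutive members of a clique cycle is a *link*, and its *slack* is $1-x(C_n\cup C_{n+1})$. Every member lies in two links, so

$$\text{(1) is violated}\iff\text{the slacks of its links sum to less than }1.\tag{2}$$

We often use the following *pairing argument*. Suppose that $x$ satisfies the clique constraints and that $2r+1$ consecutive members have total weight at most $r$. Then (1) holds, because the remaining members can be paired into cliques.

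Our reductions first build a graph $H$, a partition of $H$ into cliques, and a point $x\ge0$ satisfying the clique constraints of $H$. *Padding* then adds to each subset $V_i$ a new vertex of weight $1-x(V_i)$, adjacent exactly to $V_i$. The result is the conflict graph of a CPMC instance. Padding does not change the dependency graph, and the padded point lies in $Q$.

**Lemma 2.1** (Padding)**.** *No violated OCC constraint contains a new vertex. If $x$ satisfies all $K$-bounded inequalities valid for the stable set polytope of $H$, then the padded point satisfies all $K$-bounded inequalities valid for $P$.*

*Proof.* If $C_n$ contains the new vertex of $V_i$, then $C_{n-1}\cup C_n\cup C_{n+1}$ lies in the padded subset, and the pairing argument applies.

Next, take a $K$-bounded inequality valid for $P$ and eliminate the new variables using the multiple-choice equations. The resulting coefficients are integers of value at most $K$. The inequality is valid for the stable sets of $H$, since each of them extends to a solution. Raising negative coefficients to zero preserves validity and does not decrease the left-hand side at $x$. The inequality is now $K$-bounded and hence satisfied. □

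**Lemma 2.2** (Base hole)**.** *Let $H$ contain a hole $(v_0,\dots,v_{\ell-1})$ with $\ell=2m+1\ge5$. Let $x\ge0$ satisfy $x_{v_n}\le m/\ell$ for all $n$, and let the other vertices have total weight at most $1/\ell$. Then $x$ satisfies all clique constraints. Every violated OCC constraint has length $\ell$, and its members can be indexed in cyclic order so that $v_n\in C_n$.*

*Proof.* The hole vertices in a clique weigh at most $2m/\ell=1-1/\ell$, which gives the first claim. Consider a clique cycle of length $2r+1$. If some member contains no hole vertex, pairing the others bounds the total weight by $r(1-1/\ell)+1/\ell\le r$. Otherwise, choosing one hole vertex from each member yields a cycle inside the hole, which must be the hole itself. □

# 3 Labelled Directed Cuts

**Definition 3.1** (Labelled network)**.** *A* labelled network *is an acyclic digraph $D$ with an ordered list of arcs $e_1,\dots,e_M$, each carrying a label from a set $Z$. Parallel arcs are allowed, and isolated nodes are ignored. A node is* alive *at $j$ if it is incident with arcs $e_i$ and $e_{i'}$ such that $i\le j\le i'$. The* width *is the largest number of nodes alive at the same index. A node set $X$ is* closed *if no arc enters it. We write $Z(X)$ for the set of labels on arcs leaving $X$.*

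**Example 3.2.** *Given a CNF formula with clause set $Z$, take nodes $s,t$ and one node $f$ per variable. For each occurrence of $f$ in a clause $z$, add an arc labelled $z$, namely $(f,t)$ for a positive and $(s,f)$ for a negative occurrence. Ordering the arcs by variable gives width at most three.*

*For closed $X$, every clause in $Z(X)$ is satisfied by making exactly the variables in $X$ true. Conversely, $s$ and the true variables of any assignment form a closed set $X$, and $Z(X)$ is the set of satisfied clauses.*

We need a larger gap than this example provides. We use the hardness of *Label Cover* [1, 19]: for every $\gamma>0$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph $(U\cup U',E)$ without isolated vertices, together with maps $\pi_e\colon\Sigma\to\Sigma$. An assignment $\varphi\colon U\cup U'\to\Sigma$ satisfies $e=uu'$, where $u\in U$, if $\pi_e(\varphi(u))=\varphi(u')$. One must distinguish instances in which some assignment satisfies all edges from those in which every assignment satisfies at most $\gamma|E|$ edges.

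**Lemma 3.3.** *For every integer $K\ge1$, there is a constant $c$ such that it is NP-hard to distinguish the following cases for labelled networks of width at most $c$:*

1. *Some closed set $X$ has $Z(X)=Z$.*
2. *Every closed set $X$ has $|Z(X)|\le|Z|/(2K)$.*

*Proof.* Put $h=4K$, $\gamma=1/(2h^2)$ and $\eta=4^{-h}/2$. Given a Label Cover instance, let $Y=E\times\{0,1\}^\Sigma$. For $\sigma\in\Sigma$, define

$$S(u,\sigma)=\begin{cases}\{(e,\omega):u\in e,\ \omega(\pi_e(\sigma))=0\},&u\in U,\\ \{(e,\omega):u\in e,\ \omega(\sigma)=1\},&u\in U'.\end{cases}$$

Every assignment $\varphi$ satisfies

$$\sum_{u\in U\cup U'}|S(u,\varphi(u))|=|Y|.\tag{3}$$

If $\varphi$ satisfies all edges, these sets cover $Y$.

**Construction** We define networks $D_r$ with one source, one sink and label set $Y^r$. The network $D_0$ is a single arc labelled by the empty word. For $r\ge1$:

- The *block* $(u,\sigma)$ is the parallel composition of one copy of $D_{r-1}$ for each $z\in S(u,\sigma)$. We prefix $z$ to all labels in this copy and call $z$ its *type*.
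- The *branch* of $u$ is the series composition of the blocks $(u,\sigma)$, $\sigma\in\Sigma$.
- $D_r$ is the parallel composition of all branches.

The network has $(|\Sigma||Y|)^r$ arcs. List them branch by branch, block by block and copy by copy. Apart from the source and sink, only the junctions of the current branch and inner nodes of the current copy can be alive. By induction, the width is at most $r|\Sigma|+2$.

Call a closed set a *cut* if it contains the source but not the sink. Every node lies on a source–sink path, so any other closed set is empty or contains all nodes. A cut of $D_r$ contains an initial segment of the junctions of each branch. It therefore crosses exactly one block $(u,\varphi(u))$ in the branch of $u$ and induces a cut in every copy within that block. Conversely, any assignment $\varphi$ and any cuts of these copies combine to a cut of $D_r$.

**Satisfiable instances** Using a satisfying assignment at every level gives a cut with $Z(X)=Y^r$.

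**Instances of value at most $\gamma$** We claim that any $\mu$ cuts of $D_r$, repetitions allowed, together collect at most a fraction

$$\mu/h+(1-\eta)^r\tag{4}$$

of the labels. This is trivial if $r=0$ or $\mu\ge h$. Otherwise, let $\varphi_1,\dots,\varphi_\mu$ be the assignments of the cuts, and let $\mu_z$ count the induced cuts in copies of type $z$. By (3), the average of $\mu_z$ over $Y$ is $\mu$.

For an edge $e=uu'$, consider the sets $\{\pi_e(\varphi_i(u)):i\in[\mu]\}$ and $\{\varphi_j(u'):j\in[\mu]\}$. If they intersect, then $e$ is satisfied by an assignment that agrees with some $\varphi_i$ on $U$ and some $\varphi_j$ on $U'$. This happens for at most $\mu^2\gamma|E|\le|E|/2$ edges. For each other edge, at least a fraction $4^{-h}$ of the vectors $\omega$ equal $1$ on the first set and $0$ on the second, and these have $\mu_{(e,\omega)}=0$. Thus $\mu_z=0$ for at least a fraction $\eta$ of $Y$.

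If $\mu_z=0$, no label starting with $z$ is collected. Otherwise, by induction, at most a fraction $\mu_z/h+(1-\eta)^{r-1}$ of these labels is collected. Averaging over $z$ proves (4).

Finally, choose a constant $r$ with $(1-\eta)^r\le1/(4K)$ and apply (4) with $\mu=1$. □

# 4 Fan Dependency Graphs

A *partial fan* is a connected graph that becomes a path when one vertex is deleted. Partial fans are series-parallel. We now encode labelled networks in instances with such dependency graphs.

## 4.1 The Construction

Let $D$ be a labelled network of width $c$ with $M\ge1$ arcs. Put $\ell=4M+3=2m+1$. The graph $H$ has three kinds of vertices.

**Hole vertices** For each *position* $n\in\{0,\dots,\ell-1\}$, there is a vertex $v_n$.

**Chain vertices** Each position from $4$ to $4M$ receives one *layer*, except that multiples of four receive a first and a second layer. We number all layers consecutively in this order. A node $f$ that is alive exactly at $j,\dots,j'$ has one vertex in every layer at the positions $4j,\dots,4j'$. This vertex is *positive* if the number of its layer is even and *negative* otherwise.

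Two vertices of the same node in consecutive layers form a *chain pair*. For $e_j=(f,g)$, the *test pair* $T_j$ consists of the negative vertex of $f$ and the positive vertex of $g$ at position $4j$. Two hole or chain vertices are adjacent if and only if their positions are equal or cyclically consecutive and they form neither a chain pair nor a test pair.

**Tokens** Every label $z\in Z$ is a vertex, called a *token*. The set $W=Z\cup\{v_0\}$ is a clique. In addition, for each $j$, the label of $e_j$ is adjacent to all vertices at the positions $4j-1,4j,4j+1$ except the two in $T_j$.

The partition consists of $W$, the sets $\{v_1\}$ and $\{v_2\}$, and three subsets for each $j\in[M]$:

1. the vertices at position $4j-1$, the vertex $v_{4j}$ and the second layer at position $4j$;
2. the first layer at position $4j$ and the vertices at position $4j+1$;
3. the vertices at position $4j+2$.

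Chain and test pairs lie in consecutive layers, and no subset meets two consecutive layers. Hence all subsets are cliques. The subsets other than $W$ have at most $2c+2$ vertices each and, in the order listed, induce a path in the dependency graph. The dependency graph is therefore a partial fan.

Let $K\ge1$, $y\in\mathbb Z_{\ge0}^Z$ and $\lambda\ge0$. Let $N$ be the number of chain pairs, and let $\deg(u)$ be the number of chain pairs containing $u$. Put

$$\Gamma=K\,y(Z),\qquad\varepsilon=\frac1{K\ell\,(2\Gamma N+y(Z)+\lambda+1)}.$$

For hole vertices $v_n$, chain vertices $u$ and tokens $z$, define

$$x_{v_n}=\frac{m-\varepsilon(\Gamma N+\lambda)}{\ell},\qquad x_u=\varepsilon\Gamma\deg(u),\qquad x_z=\varepsilon y_z.$$

The vertices outside the hole have total weight at most $1/(K\ell)$, so Lemma 2.2 applies.

**Lemma 4.1.** *The following statements hold.*

1. *The point $x$ satisfies all clique constraints and all embedded OCC constraints.*
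2. *For every closed set $X$, there is an OCC constraint, independent of $y$ and $\lambda$, whose left-hand side at $x$ exceeds its right-hand side by $\varepsilon\,(y(Z(X))-\lambda)$.*
3. *If $K\,y(Z(X))\le\lambda$ for all closed $X$, then $x$ satisfies every $K$-bounded inequality valid for the stable set polytope of $H$.*

*Proof.* **Statement 1** By Lemma 2.2, the clique constraints hold, and a violated OCC constraint has $v_n\in C_n$ for all $n$. If it is embedded, a token could only lie in $C_0$, but tokens are not adjacent to $v_1$. A chain vertex in $C_n$ is adjacent to $v_{n-1},v_n,v_{n+1}$ and so has position $n$. The cycle thus contains at most one vertex of each chain pair. Its weight is at most $m-\varepsilon(\Gamma N+\lambda)+\varepsilon\Gamma N\le m$, a contradiction.

**Statement 2** Select the positive vertices of the nodes in $X$ and the negative vertices of the other nodes. Exactly one vertex of each chain pair is selected. No test pair is selected entirely, because no arc enters $X$. If $e_j$ leaves $X$, neither vertex of $T_j$ is selected.

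Let $C_n$ consist of $v_n$ and the selected vertices at position $n$. For each $z\in Z(X)$, choose one arc $e_j$ with label $z$ that leaves $X$, and add $z$ to $C_{4j}$. This gives a clique cycle of length $\ell$ and weight $m-\varepsilon\lambda+\varepsilon\,y(Z(X))$.

**Statement 3** Let $a$ have entries in $\{0,\dots,K\}$, and let $\beta$ be the maximum of $a(S)$ over all stable sets $S$. We must show that $a^\top x\le\beta$.

Consider the $\ell$ stable sets $S_n=\{v_{n+2},v_{n+4},\dots,v_{n+2m}\}$. The average of the values $a(S_n)$ is $\frac m\ell\sum_na_{v_n}$. If some $a(S_n)$ is less than $\beta$, this average is at most $\beta-1/\ell$. The vertices outside the hole contribute at most $1/\ell$ to $a^\top x$, and we are done.

So assume that $a(S_n)=\beta$ for all $n$. As $S_n$, $S_{n+1}$ and $\{v_{n+1}\}$ partition the hole, all hole vertices have the same coefficient $\mu$, and $\beta=m\mu$.

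Let $\{u,u'\}$ be a chain or test pair with positions in $\{n,n+1\}$. Together with the $m-1$ vertices $v_{n+3},v_{n+5},\dots,v_{n+2m-1}$, it forms a stable set. Hence

$$a_u+a_{u'}\le\mu.\tag{5}$$

For a token $z$, start from $S_0$, replace $v_{4j}$ by $T_j$ whenever $e_j$ has label $z$, and add $z$. The resulting set is stable, so

$$a_z\le\sum_{j:\ e_j\text{ has label }z}\bigl(\mu-a(T_j)\bigr).\tag{6}$$

By the definition of $x$,

$$\frac{a^\top x-\beta}{\varepsilon}=\sum_{z\in Z}y_za_z-\lambda\mu-\Gamma\sum_{\text{chain pairs }\{u,u'\}}(\mu-a_u-a_{u'}).\tag{7}$$

The first sum is at most $\Gamma$. If (5) is strict for some chain pair, then (7) is non-positive by integrality.

Otherwise, for each node $f$, all positive vertices have a common coefficient $\xi_f\in\{0,\dots,\mu\}$ and all negative vertices have coefficient $\mu-\xi_f$. For $e_j=(f,g)$, inequality (5) gives $\mu-a(T_j)=\xi_f-\xi_g\ge0$. The sets $X_i=\{f:\xi_f\ge i\}$, $i\in[\mu]$, are therefore closed. By (6), every token with $a_z>0$ belongs to some $Z(X_i)$. Consequently,

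$$\sum_{z\in Z}y_za_z\le K\sum_{i=1}^{\mu}y(Z(X_i))\le\lambda\mu,$$

and (7) is again non-positive. □

## 4.2 Hardness of Separation

**Theorem 4.2.** *For every integer $K\ge1$, there is a constant $c'$ with the following property. Consider CPMC instances whose dependency graph is a partial fan and in which all subsets but one have at most $c'$ vertices. Given such an instance and a point $x\in Q$ satisfying all embedded OCC constraints, it is NP-hard to distinguish between these cases:*

1. *$x$ violates an OCC constraint.*
2. *$x$ satisfies every $K$-bounded inequality valid for $P$.*

*Proof.* Apply the construction to the networks of Lemma 3.3 with $y\equiv1$ and $\lambda=|Z|/2$, and pad the result. The claim follows from Lemmas 4.1 and 2.1, with $c'=2c+3$. □

A maximal clique of $\overline G_{ij}$ is determined by its intersection with the smaller of the two subsets. In these instances, each $\overline G_{ij}$ thus has at most $2^{c'}$ maximal cliques, and the running time of [3, Theorem 6.13] is polynomial. Unless P = NP, that theorem does not extend to general OCC constraints. Nor does it extend to any class of valid $K$-bounded inequalities that implies them on $Q$.

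**Theorem 4.3.** *Under ETH, OCC separation cannot be solved in time $2^{o(d)}|V(G)|^{\mathcal O(1)}$, even if the dependency graph is a partial fan and all subsets but one have at most nine vertices.*

*Proof.* Apply the construction to the network of a 3-CNF formula from Example 3.2, with $K=1$, $y\equiv1$ and $\lambda=|Z|-1$. After padding, $d\le\max\{9,|Z|+2\}$. By Lemmas 4.1 and 2.1, an OCC constraint is violated if and only if the formula is satisfiable. Under ETH, satisfiability cannot be decided in time $2^{o(|Z|)}$ [14]. □

## 4.3 Extended Formulations

Let $Q_{\mathrm{OCC}}$ be the set of points in $Q$ that satisfy all OCC constraints.

**Theorem 4.4.** *For every $n$, there is an instance with $\mathcal O(n^2)$ vertices and a partial fan as dependency graph such that every linear extended formulation of $Q_{\mathrm{OCC}}$ has $2^{\Omega(n)}$ inequalities.*

*Proof.* Take the formula with the clauses $(f_i)$ for $i\in[n]$ and $(\neg f_i\vee\neg f_j)$ for $i<j$. Its network has $n^2$ arcs and width at most three, so the padded instance has $\mathcal O(n^2)$ vertices. For $A\subseteq[n]$, let $X_A=\{s\}\cup\{f_i:i\in A\}$.

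For $B\subseteq[n]$, let $y$ equal $1$ on the clauses $(f_i)$ with $i\in B$, equal $2$ on the clauses $(\neg f_i\vee\neg f_j)$ with $i,j\in B$, and vanish elsewhere. Put $K=1$ and $\lambda=1+|B|(|B|-1)$, and let $x^B$ be the resulting padded point. Then

$$\lambda-y(Z(X_A))=(1-|A\cap B|)^2\ge0.$$

By Example 3.2 and Lemmas 4.1 and 2.1, we have $x^B\in Q_{\mathrm{OCC}}$. Up to positive column factors, the slacks of the constraints belonging to the sets $X_A$ at the points $x^B$ form the matrix $\bigl((1-|A\cap B|)^2\bigr)_{A,B}$. Its non-negative rank is $2^{\Omega(n)}$ [10, 15]. An extended formulation with $r$ inequalities bounds the non-negative rank of any such matrix of slacks by $r+1$ [20]. □

For these instances, $Q_{\mathrm{OCC}}$ lies between two polytopes with small descriptions: $Q$ has polynomially many facets, and $P$ has a compact extended formulation [3].

# 5 Fixed Dependency Graphs

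A clique cycle is a *clique hole* if no edge joins two non-consecutive members.

**Theorem 5.1.** *For points $x\in Q$, it is NP-hard to decide whether*

1. *an embedded OCC constraint is violated, even if $\mathcal G$ is a hole of length seven;*
2. *the constraint of an odd clique hole is violated, even if $\mathcal G$ is a fixed series-parallel graph and every $\overline G_{ij}$ has $\mathcal O(|V(G)|)$ maximal cliques.*

*Proof.* The stable set problem is NP-hard for maximum degree three [11]. Replacing each edge by a path of length seven raises the stability number by three per edge [18]. Let $F$ be the resulting graph, and ask for a stable set of size $\kappa\in[|V(F)|]$. Give the original vertices position $0$ and the inner vertices of each path the positions $1,\dots,6$ in order.

Both constructions use the vertices of $F$ and a hole $(v_0,\dots,v_6)$. Each vertex of $F$ has weight $\varepsilon=1/(7|V(F)|)$, and $x_{v_n}=(3-\varepsilon(\kappa-1))/7$. By Lemma 2.2, the violated OCC constraints are those of length seven with $v_n\in C_n$ that contain at least $\kappa$ vertices of $F$. We pad both instances at the end.

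For Statement 1, give $v_n$ position $n$. Join two vertices whose positions are equal or cyclically consecutive, unless they are adjacent in $F$. Each position forms a subset. A vertex of $F$ can lie in $C_n$ only if it has position $n$. The sets of vertices of $F$ that can be inserted into the hole are thus exactly the stable sets of $F$, and all resulting constraints are embedded.

For Statement 2, colour $F$ properly by giving the positions $0,\dots,6$ the colours $1,3,1,3,1,3,5$. Join a vertex of colour $n$ to $v_{n-1},v_n,v_{n+1}$, to all other vertices of colour $n$ and to its neighbours in $F$. Place it in the subset of $v_n$. The dependency graph is a 7-cycle with an inscribed triangle, so it is outerplanar. A vertex of colour $n$ can only be inserted into $C_n$, and the result is a clique hole exactly if the inserted vertices are stable in $F$.

Finally, in $\overline G_{ij}$, a clique meeting two colour classes contains an edge of $F$, and each such edge lies in $\mathcal O(1)$ cliques by the degree bound. There are only $\mathcal O(1)$ other maximal cliques. □

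Statement 2 concerns exact separation. On these instances, one can easily find violated OCC constraints if chords are permitted.

# 6 Beyond Series-Parallel Dependency Graphs

The clique cycles above pass through each small separator only a few times. To force many passages, we use vertices with weights close to zero or one.

**Definition 6.1** (Route gadget)**.** *Let $R$ be a connected graph with nodes $s,t$ at distance $m\ge2$. A* route gadget *is a graph $H$ with one* heavy *vertex for each edge of $R$, a set $L_u$ of one or two* light *vertices for each node $u$, and a non-empty set $Z$ of tokens, such that:*

1. *The heavy vertices are pairwise non-adjacent, and the light neighbours of the heavy vertex $uu'$ are exactly $L_u\cup L_{u'}$.*
2. *Every $L_u$ is a clique, and so is $L_s\cup L_t$.*
3. *If $u\ne u'$, $\{u,u'\}\ne\{s,t\}$ and $H$ has edges between $L_u$ and $L_{u'}$, then these edges form a matching, $|L_u|=|L_{u'}|=2$ and $uu'\notin E(R)$.*

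*A shortest $s$–$t$ path $u_0,e_1,u_1,\dots,e_m,u_m$ yields the clique cycle $L_{u_0},\{e_1\},L_{u_1},\dots,\{e_m\},L_{u_m}$. The path* absorbs *$Z$ if all tokens can be distributed among these members so that they still form a clique cycle.*

**Lemma 6.2.** *Given a route gadget, one can compute in polynomial time a point $x\ge0$ that satisfies all clique constraints and violates an OCC constraint if and only if some shortest $s$–$t$ path absorbs $Z$.*

*Proof.* Put $T=|Z|$, $\Lambda=(m-1)T+1\ge2$ and $\varepsilon=1/(\Lambda|V(R)|+T)$. Each token has weight $\varepsilon$. Each $L_u$ has weight $\varepsilon\Lambda$, split evenly. Each heavy vertex has weight $1-\varepsilon(\Lambda+T)$.

The non-heavy vertices have total weight $1$. In a clique containing a heavy vertex, all light vertices belong to a single $L_u$. Hence the clique constraints hold. An absorbing path gives a clique cycle of length $2m+1$ and weight $m+\varepsilon$.

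Conversely, consider a violated constraint of length $2r+1$. It needs at least $r$ heavy vertices, which lie in distinct, non-consecutive members. The cycle therefore reads $C_0,C'_1,C_1,\dots,C'_r,C_r$, with one heavy vertex in each $C'_i$ and no others. Since it is violated, its light vertices weigh more than $r\varepsilon\Lambda$.

If some $C_i$ had no light vertex, the other members could be paired into $r$ cliques, each containing a heavy vertex. The light weight would then be at most $r\varepsilon\Lambda$. So every $C_i$ has light vertices, all in one set $L_{u_i}$. The light vertices of $C'_i$ lie in $L_{u_{i-1}}\cap L_{u_i}$. By the weight bound, $u_0,\dots,u_r$ are distinct. Hence $C'_i$ has no light vertex, and its heavy vertex is the edge $u_{i-1}u_i$.

Let $\delta<\varepsilon\Lambda$ be the weight of the vertices of $\bigcup_iL_{u_i}$ that are missing from the cycle. At most one vertex is missing, so either $\delta=0$ or $\delta=\varepsilon\Lambda/2\ge\varepsilon$. As $C_0\cup C_r$ is a clique, Property 3 forces $\{u_0,u_r\}=\{s,t\}$, and thus $r\ge m$. If the cycle contains $T'$ tokens, its violation is

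$$\varepsilon\bigl(1-(r-m)T-(T-T')\bigr)-\delta.$$

This is positive only if $r=m$, $T'=T$ and $\delta=0$. The path $u_0,\dots,u_m$ then absorbs $Z$. □

**Theorem 6.3.** *Under ETH, OCC separation cannot be solved in time $2^{o(d\log d)}|V(G)|^{\mathcal O(1)}$ for dependency graphs of treewidth at most three.*

*Proof.* Under ETH, no algorithm decides in time $2^{o(q\log q)}$ whether a graph on $[q]\times[q]$ has a clique $\{(i,\rho(i)):i\in[q]\}$ with $\rho$ a permutation [16, Corollary 2.6]. For each non-adjacent pair of cells in different rows, form the set of all other cells in these two rows. This gives $N=\mathcal O(q^4)$ sets $S_1,\dots,S_N$, and we ask for a permutation whose cells meet all of them. We may assume that $q$ is even, by adding a row, a column and the singleton set of the new corner. We may also assume that $N\ge2$, by adding copies of the full table.

**The graph $R$** There are *double* nodes $(i,h)$ for $i\in[q]$ and $0\le h\le N$, with two light vertices each. The remaining nodes are *single*, with one light vertex each:

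- nodes $(i,j,h)$ for $i,j\in[q]$ and $h\in[N]$, adjacent to $(i,h-1)$ and $(i,h)$;
- for odd $i$, a turning node adjacent to $(i,N)$ and $(i+1,N)$;
- for even $i<q$, a turning node adjacent to $(i,0)$ and $(i+1,0)$;
- the node $s$, adjacent to $(1,0)$, and the node $t$, adjacent to $(q,0)$.

All $s$–$t$ paths have the same length. They correspond to the families of maps $\rho_1,\dots,\rho_N\colon[q]\to[q]$, where the path visits the nodes $(i,\rho_h(i),h)$.

**The gadget** We form cliques $A_0,\dots,A_{N+1}$. The set $L_{(i,h)}$ has one vertex in $A_h$ and one in $A_{h+1}$. The clique $A_h$ also contains the following tokens.

- For $h\in[N-1]$ and $j\in[q]$, there is a token $y_{j,h}$. For every $i$, it is adjacent to $L_{(i,h)}$ and to the heavy vertices joining $(i,h)$ to $(i,j,h)$ and to $(i,j,h+1)$.
- For $h\in[N]$, there is a token $z_h$. For every $(i,j)\in S_h$, it is adjacent to $L_{(i,j,h)}$ and to both heavy vertices at $(i,j,h)$.

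The only further edges are those required by Properties 1 and 2. Property 3 then holds. The subsets are the cliques $A_h$ and singletons for all other vertices. After padding, $d\le3q+2$.

**Correctness** An absorbed token must be adjacent to all vertices of three consecutive members. Every edge of $R$ joins a single and a double node. A token $y_{j,h}$ is adjacent to no light vertex of a single node. A token $z_h$ is adjacent neither to $L_s\cup L_t$ nor to both light vertices of a double node. Consequently, $y_{j,h}$ fits only at a node $(i,h)$ with $\rho_h(i)=\rho_{h+1}(i)=j$. Likewise, $z_h$ fits only at a node $(i,\rho_h(i),h)$ with $(i,\rho_h(i))\in S_h$.

If all tokens $y_{j,h}$ fit, then for $h<N$ the map $\rho_h$ is surjective, hence a permutation, and equals $\rho_{h+1}$. If all tokens $z_h$ fit as well, this permutation meets every $S_h$. Conversely, such a permutation lets us place all tokens in distinct, non-consecutive members. Lemmas 6.2 and 2.1 now give the reduction.

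**Treewidth** Start with the path of bags $\{A_{h-1},A_h,A_{h+1}\}$, $h\in[N]$. For $u=(i,j,h)$, let $e$ and $e'$ be its edges to $(i,h-1)$ and $(i,h)$. Attach the path of bags

$$\{A_{h-1},A_h,A_{h+1},e'\},\quad\{A_{h-1},A_h,e,e'\},\quad\{A_h,e,e',L_u\}.$$

For a turning node $u$ at $h\in\{0,N\}$ with edges $e,e'$, attach $\{A_h,A_{h+1},e,e'\}$ followed by $\{e,e',L_u\}$. For the edges $e,e'$ at $s$ and $t$, attach $\{A_0,A_1,e,e'\}$ followed by $\{e,e',L_s,L_t\}$. This is a tree decomposition of $\mathcal G$ of width three. The instance has size polynomial in $q$, which completes the proof. □

**Theorem 6.4.** *OCC separation is NP-hard even if all subsets have two vertices and the dependency graph is planar with maximum degree at most nine.*

*Proof.* Planar monotone rectilinear 3-SAT is NP-complete [8]. Here the formula comes with a crossing-free drawing in which the variables lie along a line, clauses above the line have only positive literals, and clauses below it have only negative ones.

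Let $R$ be a chain of cycles along the line, one per variable, in which consecutive cycles share a node. Each cycle consists of an upper and a lower path of equal length. The ends of the chain are $s$ and $t$, and every $L_u$ is a singleton. For each occurrence of a variable, reserve an inner node on the appropriate path, following the order of the drawing. Choose the paths long enough for the reserved nodes to be pairwise non-adjacent. Each clause is a token, joined to the light vertex and both heavy vertices at each of its reserved nodes.

The gadget has maximum degree at most nine. It is planar, since the edge between $L_s$ and $L_t$ can be drawn around the outside. An $s$–$t$ path defines a truth assignment, with upper paths meaning true, and it absorbs $Z$ exactly if this assignment satisfies the formula. Partition the gadget into singletons and apply Lemmas 6.2 and 2.1. □

# 7 Separation of General OCC Constraints

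We now show that the exponents in Theorems 4.3 and 6.3 are attained. Running times count arithmetic operations and adjacency tests.

**Lemma 7.1.** *Let $x\in Q$ and $p\ge2$, and let a tree decomposition of $\overline G$ with $\mathcal O(k)$ bags of size at most $b$ be given. Suppose that some violated odd clique cycle has at most $p$ members contained in any one bag. Then a violated OCC constraint can be found in $p^{\mathcal O(b)}k$ steps.*

*Proof.* We may assume that $p\le b$ and that the tree is rooted and binary. Call any pair of disjoint non-empty sets whose union is a clique a link. A *fragment* is a possibly empty collection of links whose members are pairwise equal or disjoint and which, viewed as edges between members, form disjoint paths. It is *admissible* at a tree node $\tau$ if each link lies in a bag of the subtree at $\tau$ and it has at most $p$ path ends, all contained in the bag of $\tau$.

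The *signature* of an admissible fragment records the covered vertices of the bag, the ends, their pairing into paths and the parity of the number of links. There are $p^{\mathcal O(b)}$ signatures.

We process the tree from the leaves. At $\tau$, we try every combination of one stored fragment per child with at most $p$ new links on at most $p$ disjoint members inside the bag. Repeated links count as parallel edges. There are $p^{\mathcal O(b)}$ combinations. Among the admissible fragments obtained, we store one of least total slack per signature. If a combination is a single odd clique cycle of total slack less than $1$, we output it, which is correct by (2).

The pieces of a combination can share vertices only in the bag of $\tau$, and a shared vertex of a child's fragment also lies in that child's bag. In a valid combination, shared vertices must belong to common ends. Validity and the resulting signature therefore depend only on the children's signatures and the new links.

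Now assign each link of the assumed cycle to a bag containing it. If a subtree does not receive all links, its links form an admissible fragment, since each end also lies in a link assigned outside the subtree. By induction, a fragment with the same signature and no larger slack is stored. At the lowest node whose subtree receives all links, we thus find a violated constraint. □

In the series-parallel case, $p$ can be chosen independently of $d$.

**Lemma 7.2.** *Let $\mathcal G$ be series-parallel, let $x\in Q$, and let $\mathcal C$ be a shortest odd clique cycle whose constraint is violated. Then the union of any three subsets contains at most $150$ members of $\mathcal C$.*

*Proof.* We may assume that $\mathcal C$ has more than $150$ members. Recall that $\mathcal G$ has no $K_4$ minor.

**One subset** If two non-consecutive members lie in the same subset, their union is a clique. One of the two arcs between them then closes to a shorter odd clique cycle. Its constraint holds, so the pairing argument gives a contradiction. Each subset therefore contains at most two members.

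**Two subsets** Suppose that more than $48$ members lie in $A\cup B$, where $A,B\in\mathcal V$. These members divide $\mathcal C$ into equally many *gaps*. A gap is *regular* if it has exactly one inner member.

First, four consecutive gaps cannot all be regular. Otherwise, there are consecutive members $C_0,\dots,C_8$ with $C_n\subseteq A\cup B$ for even $n$. Write $A_n=C_n\cap A$ and $B_n=C_n\cap B$, and consider the sequences

$$(A_0,\ B_0\cup C_1,\ B_2,\ A_2\cup C_3,\ A_4)\quad\text{and}\quad(B_8,\ A_8\cup C_7,\ A_6,\ B_6\cup C_5,\ B_4).$$

In each sequence, the union of cyclically consecutive sets is a clique. If all five sets are non-empty, their weight is at most $2$ by the minimality of $\mathcal C$. If one is empty, the others form two cliques, and the same bound holds. The two sequences cover $C_0\cup\dots\cup C_8$, so these nine members weigh at most $4$. The pairing argument gives a contradiction.

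Next, we bound the number of irregular gaps. At most four members lie in $A$ alone or in $B$ alone, and they bound at most eight gaps. Consider any other irregular gap, from $C_i$ to $C_j$. Both of these members meet $A$ and $B$, so $A$ and $B$ are adjacent in $\mathcal G$. We mark one or two links of the gap.

If the gap has no inner member, we mark its only link. Otherwise, it has at least two inner members, and we mark its first and last link. Each inner member has a vertex outside $A\cup B$, so the other subsets meeting inner members lie in one component of $\mathcal G-\{A,B\}$. This component contains at most one common neighbour of $A$ and $B$, since two would give a $K_4$ minor. Every subset other than $A,B$ that meets $C_{i+1}$ or $C_{j-1}$ is such a common neighbour. Hence the two marked links, which are disjoint, have total weight at most $1$ outside $A\cup B$.

In both cases, the total slack of the marked links of the gap is at least $1$ minus their weight in $A\cup B$. Each vertex lies in at most two links. So if there are $g$ such gaps, the total slack of $\mathcal C$ is at least $g-2x(A\cup B)=g-4$. By (2), $g\le4$.

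There are thus at most twelve irregular gaps, with at most three regular gaps between successive ones. This allows at most $48$ gaps, a contradiction.

**Three subsets** At most $3\cdot48$ members lie within two of the three subsets. If a member meets all three, both its links lie in their union, since $\mathcal G$ contains no $K_4$. If $g$ links lie in this union, their total slack is at least $g-6$, so $g\le6$. There are therefore at most six such members. □

**Theorem 7.3.** *OCC separation can be solved in $2^{\mathcal O(d)}k$ steps if the dependency graph is series-parallel, and in $2^{\mathcal O(d\log d)}k$ steps if its treewidth is bounded by a constant.*

*Proof.* For fixed treewidth $w$, a tree decomposition of $\mathcal G$ of width at most $w$ can be computed in linear time [4]. Replacing each subset by its vertices gives a tree decomposition of $\overline G$ with $b=(w+1)d$. Run the algorithm of Lemma 7.1 with $p=b$ in general, and with $p=150$ for $w=2$. By Lemma 7.2, it finds a violated constraint whenever one exists. □

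Since every clique lies in a bag, the assumption $x\in Q$ can itself be checked in $2^{\mathcal O(d)}k$ steps.

# 8 Conclusions

Unless P = NP, the separation theorem of [3] needs both its restriction to embedded constraints and its dependence on the number of maximal cliques. Under the same assumption, any polynomial-time routine that cuts off all points violating OCC constraints by valid integral inequalities must use unbounded coefficients, already on partial fans. Under ETH, separation in time single-exponential in the subset size is possible for treewidth two and impossible for treewidth three.

It remains open how fast the coefficients of a polynomial-time routine must grow with the size of the instance. We have also made no attempt to optimize the constant in Lemma 7.2, and the best base of the exponential in the series-parallel case is unknown.
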